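# Recovery of Indefinite Kernels from Rankings, with Application to SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for SVM classification with an indefinite kernel take the numerical values of the kernel matrix as given. This paper studies what is missing when only the order of the entries within each row is known. We show that every symmetric $n\times n$ matrix with entries in $[-1,1]$ can be recovered to expected spectral error $\varepsilon n$ from these rankings and $\tilde{\mathcal O}(\varepsilon^{-4/3})$ adaptively chosen entries. This number does not depend on $n$, and no assumption is made on rank or definiteness. The algorithm runs in polynomial time and tolerates ranking errors between nearly equal entries. Its worst-case rate is optimal up to logarithmic factors in every Schatten norm of order $p\ge2$. As a consequence, the indefinite SVM of Luss and d'Aspremont can be solved approximately from few entries. We also consider classifying a pool of $n$ ranked points to constant error, when the kernel matrix has trace norm at most $n$ and its flipped version has margin $\gamma$. In the worst case this takes $\tilde\Theta(\gamma^{-8/3})$ labels and entries in total, whereas $\mathcal O(\gamma^{-2})$ labels suffice when the matrix is known.

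## 1 Introduction

A kernel method sees its data only through a matrix of pairwise similarities. Many useful similarities, such as sequence alignment scores, give matrices that are not positive semi-definite (PSD). One can then modify the spectrum, by removing the negative eigenvalues (*denoise*) or changing their sign (*flip*) [10], or work in a Kreĭn space [18, 19]. Luss and d'Aspremont [16] learn a PSD proxy together with the classifier. Ying, Campbell and Girolami [23] proved that the resulting objective has a Lipschitz continuous gradient, and used this to obtain an accelerated algorithm.

All of these methods need the values of the similarities. Their order is often easier to obtain. A search program sorts a database for each query, but its scores may be on a scale that changes from query to query. A human judge can say which of two objects is closer to a third without giving a number. Comparison-based learning uses such information to fit a Euclidean embedding [12], to define a new kernel [14], or to build a classifier directly [21]. These approaches do not recover a general indefinite matrix. Sampling methods [1, 8] do approximate it, but they read at least order $n$ entries.

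In this paper we determine how much information separates the rankings from the matrix. Each of the $n$ rows has its own unknown monotone scale, so one might expect to need at least one value per row. For symmetric matrices this is not so. For entries in $[-1,1]$ we prove the following.

- **Recovery.** The rankings and $\tilde{\mathcal O}(\varepsilon^{-4/3})$ entries give the matrix to expected spectral error $\varepsilon n$ in polynomial time. If entries differing by at most $\eta$ may be misranked, the error grows by at most $2\eta n$ (Theorem 2).
- **Optimality.** For large $n$ the exponent $4/3$ cannot be improved. Deterministic algorithms, non-adaptive algorithms, and recovery in the Frobenius norm all need order $\varepsilon^{-2}$ entries (Theorem 3).
- **Classification.** Suppose the rankings are exact, the trace norm is at most $n$, and the labels have margin $\gamma$ for the flipped kernel. Classifying the $n$ points to constant error takes $\tilde\Theta(\gamma^{-8/3})$ labels and entries in the worst case (Theorem 4). Labels alone attain this bound, although our method for that case takes exponential time.

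Here $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of the logarithm of their argument.

The analysis rests on a spectral inequality. Consider the entries that we cannot yet place above or below a given threshold. If their indicator matrix has spectral norm $\lambda$, then reading one suitable entry settles about $\lambda^2$ of them. Hence a level set of the matrix can be located to spectral error $n/k$ with about $k$ readings. We locate all level sets coarsely and refine a few random ones.

Section 2 introduces the model and shows that spectral accuracy is enough for SVM classification. Section 3 proves the spectral inequality. Section 4 gives the recovery algorithms, the matching lower bounds and a discussion of related work. Section 5 applies the results to classification.

## 2 Indefinite SVM Classification and Rankings

We first fix notation. Let $\mathbb N_n=\{1,\dots,n\}$, let $\mathcal S^n$ be the set of symmetric $n\times n$ matrices, and let $e$ be the all-ones vector. For a matrix $A$, the Schatten norm $\|A\|_p$ is the $\ell_p$ norm of its singular values. Thus $\|A\|_1$ is the trace norm, $\|A\|_F=\|A\|_2$, and $\|A\|=\|A\|_\infty$ is the spectral norm. For vectors, $\|\cdot\|$ is the Euclidean norm. For $A\in\mathcal S^n$, the denoised and flipped matrices $A_+$ and $|A|$ are obtained by applying $\max(t,0)$ and $|t|$ to the eigenvalues. The letter $c$ denotes positive absolute constants.

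Each point $i\in\mathbb N_n$ comes with a known *ranking* $\le_i$, which is a linear order on $\mathbb N_n$. No relation between different rankings is assumed. For $\eta\ge0$, let

$$\mathcal M_\eta=\big\{K\in\mathcal S^n:\ |K_{ij}|\le1,\ \text{ and }\ K_{ij}\le K_{il}+\eta\ \text{ whenever } j\le_i l\big\}.$$

The unknown kernel matrix $K_0$ belongs to $\mathcal M_\eta$, and $\eta=0$ means that the rankings are exact. For example, the rankings may come from scores $g_i((K_0)_{ij}+\delta_{ij})$, where each $g_i$ is an unknown strictly increasing function and $|\delta_{ij}|\le\eta/2$. An algorithm may *read* entries of $K_0$, and we count its readings.

Given labels $\mathbf y\in\{\pm1\}^n$ and parameters $C,\rho>0$, put $Y=\mathrm{diag}(\mathbf y)$ and $\mathcal Q=\{\alpha:\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\}$. The indefinite SVM of [16] maximizes over $\mathcal Q$ the concave function

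$$f(\alpha)=\min_{K\succeq0}\Big\{\alpha^\top e-\tfrac12\alpha^\top YKY\alpha+\rho\|K-K_0\|_F^2\Big\}.$$

By [23, Theorem 1], $f$ is differentiable with

$$\nabla f(\alpha)=e-Y\big(K_0+Y\alpha\alpha^\top Y/(4\rho)\big)_+Y\alpha. \tag{1}$$

Our first lemma bounds the effect of replacing $K_0$ by an estimate.

**Lemma 1.** *Let $\hat K\in\mathcal S^n$ and $2\le p<\infty$. Let $\hat f$ be the objective with $\hat K$ in place of $K_0$, and let $\hat\alpha$ maximize $\hat f$ over $\mathcal Q$. Then*

$$\max_{\mathcal Q}f-f(\hat\alpha)\le c\,p\,nC^2\,\|\hat K-K_0\|_p.$$

*Proof.* By [6], every 1-Lipschitz function $g$ satisfies $\|g(A)-g(B)\|_p\le cp\|A-B\|_p$ for $A,B\in\mathcal S^n$ and $2\le p<\infty$. Hence (1) gives $\|\nabla(f-\hat f)\|\le cp\sqrt nC\|\hat K-K_0\|_p$ on $\mathcal Q$. If $\alpha^*$ maximizes $f$, then $f(\alpha^*)-f(\hat\alpha)\le(f-\hat f)(\alpha^*)-(f-\hat f)(\hat\alpha)$. The claim follows since $\|\alpha^*-\hat\alpha\|\le\sqrt nC$. $\square$

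We say that $\mathbf y$ has *margin* $\gamma$ for a PSD matrix $P$ if there is $w$ with $\|w\|\le1$ and $y_i(P^{1/2}w)_i\ge\gamma$ for all $i$. Since $(K_0)_+\preceq|K_0|$, a margin for the denoised kernel is also a margin for the flipped one. The next lemma transfers a margin to an estimate.

**Lemma 2.** *Suppose that $\mathbf y$ has margin $\gamma$ for $|K_0|$, and that $\hat K\in\mathcal S^n$ satisfies $\|\hat K-K_0\|\le\varepsilon n$. Put $P=(|\hat K|-\varepsilon nI)_+$. Then $\mathbf{Tr}(P)\le\|K_0\|_1$, and there is $w$ with $\|w\|\le\sqrt2/\gamma$ and*

$$\frac1n\sum_i\big(1-y_i(P^{1/2}w)_i\big)_+\le 2\sqrt\varepsilon/\gamma.$$

*Proof.* Corresponding singular values of $\hat K$ and $K_0$ differ by at most $\varepsilon n$, which gives the trace bound. Next,

$$K_0^2\preceq2\hat K^2+2\varepsilon^2n^2I\preceq2(P+2\varepsilon nI)^2.$$

The square root is operator monotone [5], so $|K_0|\preceq2(P+2\varepsilon nI)$.

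By assumption there is $g\in\mathbb R^n$ with $y_ig_i\ge1$ and $gg^\top\preceq\gamma^{-2}|K_0|\preceq2\gamma^{-2}(P+2\varepsilon nI)$. Therefore $g=P^{1/2}w+\sqrt{2\varepsilon n}\,w'$ with $\|w\|^2+\|w'\|^2\le2\gamma^{-2}$. The average hinge loss of $P^{1/2}w$ is at most $n^{-1}\sqrt{2\varepsilon n}\sum_i|w_i'|\le\sqrt{2\varepsilon}\,\|w'\|$. $\square$

## 3 Locating a Level Set

Until the end of Section 4.2 we work with $A=(K_0+ee^\top)/2$. Its entries lie in $[0,1]$, and $j\le_i l$ implies $A_{ij}\le A_{il}+\eta/2$.

A *pattern* is a symmetric 0/1 matrix, which we identify with the set of positions of its ones. If a pattern $H$ is contained in a pattern $G$, then $\|H\|\le\|G\|$. Moreover, for $p\ge2$,

$$\|G\|_F^2=e^\top Ge\le n\|G\|,\qquad \|G\|_p\le\|G\|^{1-2/p}\|G\|_F^{2/p}\le n\big(\|G\|/n\big)^{1-1/p}. \tag{2}$$

Given a pattern $G$, let $N(w)=\{u:G_{wu}=1\}$. For $u\in N(w)$, define the depth of $u$ in row $w$ by

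$$m_{wu}=\min\Big(\#\{z\in N(w):z\le_wu\},\ \#\{z\in N(w):u\le_wz\}\Big),$$

and put

$$R(G)=\max_u\sum_{w\in N(u)}m_{wu}. \tag{3}$$

The following lemma is the main step of the analysis.

**Lemma 3.** *For any rankings and any nonzero pattern $G$,*

$$R(G)\ge\frac{\|G\|^2}{16\ln(3n/\|G\|)}.$$

*Proof.* Write $R=R(G)$ and $\lambda=\|G\|\le n$. For $x\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$(Gx)_w^2\le\sum_{u\in N(w)}\frac1{m_{wu}+R/n}\ \cdot\sum_{u\in N(w)}(m_{wu}+R/n)\,x_u^2.$$

In a given row each depth $1,2,\dots$ occurs at most twice. Hence the first factor is at most $2\int_0^n(m+R/n)^{-1}dm=2\ln(1+n^2/R)$.

Now sum the second factor over $w$. By the symmetry of $G$, the coefficient of $x_u^2$ is $\sum_{w\in N(u)}(m_{wu}+R/n)\le2R$. Consequently,

$$\lambda^2\le4R\ln(1+n^2/R). \tag{4}$$

Since $\ln(1+v)\le\sqrt v$, inequality (4) implies $n^2/R\le16(n/\lambda)^4$. Thus $\ln(1+n^2/R)\le4\ln(3n/\lambda)$. Substituting this into (4) proves the lemma. $\square$

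Lemma 3 leads to the procedure in Table 1, which sorts most of a pattern relative to a threshold $t$.

| **Split**$(G,t,d)$, for a pattern $G$ and $0<d\le n$ |
|---|
| 1. Set $G^0=G$ and $G^+=G^-=0$. Below, $N(\cdot)$ and the depths refer to the current $G^0$. |
| 2. If $R(G^0)<d^2/(16\ln(3n/d))$, return $(G^+,G^-,G^0)$. |
| 3. Take the first $u$ attaining the maximum in (3). Give each $w\in N(u)$ the weight $m_{wu}$, and let $v$ be the first weighted median of $N(u)$ in the order $\le_u$. Read $A_{uv}$. |
| 4. If $A_{uv}\ge t$, move to $G^+$ all positions $(w,z)$ of $G^0$ with $w\in N(u)$, $v\le_uw$ and $u\le_wz$, and their transposes. |
| 5. If $A_{uv}<t$, move to $G^-$ all positions $(w,z)$ of $G^0$ with $w\in N(u)$, $w\le_uv$ and $z\le_wu$, and their transposes. |
| 6. Return to step 2. |

Table 1: Pseudo-code of the splitting procedure

**Lemma 4.** *Split$(G,t,d)$ returns patterns with $G=G^++G^-+G^0$ such that $A\ge t-\eta$ on $G^+$, $A<t+\eta$ on $G^-$, and $\|G^0\|\le d$. Whatever the values read, the number of readings is at most*

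$$32\ln(3n/d)\,\|G\|_F^2/d^2.$$

*Proof.* For a position moved in step 4, the symmetry of $A$ gives

$$A_{wz}\ge A_{wu}-\eta/2=A_{uw}-\eta/2\ge A_{uv}-\eta\ge t-\eta.$$

Step 5 is analogous. The stopping rule and Lemma 3 give $\|G^0\|\le d$.

Since $v$ is a weighted median, each of the sets $\{w\in N(u):v\le_uw\}$ and $\{w\in N(u):w\le_uv\}$ has weight at least $R(G^0)/2$. Every row $w$ in the relevant set loses at least $m_{wu}$ positions. So each reading removes at least $d^2/(32\ln(3n/d))$ of the $\|G\|_F^2$ initial positions. $\square$

## 4 Recovery Algorithms

Fix an integer $s\ge2$. Put $k=2^s$ and $\mathcal T=\{j/k^2:1\le j<k^2\}$. We shall assemble $A$ from approximate level sets. Suppose that for each $t\in\mathcal T$ we have a pattern $X_t$ with $A\ge t-\eta$ on $X_t$ and $A<t+\eta$ outside $X_t$. Counting thresholds shows that each entry of $k^{-2}\sum_tX_t$ is within $\eta+k^{-2}$ of the corresponding entry of $A$. Hence

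$$\Big\|k^{-2}\sum_{t\in\mathcal T}X_t-A\Big\|_p\le n(\eta+k^{-2}),\qquad 2\le p\le\infty. \tag{5}$$

### 4.1 Deterministic Method

Arrange $\mathcal T$ as a complete binary search tree with $2s$ levels, and give the root the pattern $ee^\top$. A node $t$ that receives a pattern $G_t$ computes

$$(G_t^+,G_t^-,G_t^0)=\mathrm{Split}\big(G_t,\,t,\,n/(2sk)\big).$$

It passes $G_t^-$ to its left child and $G_t^+$ to its right child, if it has children. Let $\pi(t)$ be the path from the root to $t$, including $t$, and define

$$B_t=\sum_{t'\in\pi(t),\ t'\ge t}G_{t'}^+,\qquad U_t=\sum_{t'\in\pi(t)}G_{t'}^0.$$

**Lemma 5.** *This construction makes $\mathcal O(k^2s^4)$ readings. For every $t\in\mathcal T$, the patterns $B_t$ and $U_t$ are disjoint, $A\ge t-\eta$ on $B_t$, $A<t+\eta$ outside $B_t+U_t$, and $\|U_t\|\le n/k$.*

*Proof.* The patterns received on one level of the tree are disjoint, so together they contain at most $n^2$ positions. By Lemma 4, each of the $2s$ levels uses at most $32(2sk)^2\ln(6sk)$ readings.

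Follow a position down the path $\pi(t)$. Exactly one of three things happens. It stays in $G^0_{t'}$ for some $t'\in\pi(t)$, or it leaves the path through $G^+_{t'}$ with $t'\ge t$, or it leaves through $G^-_{t'}$ with $t'\le t$. The inequalities for $A$ now follow from Lemma 4. Finally, $U_t$ is a sum of at most $2s$ patterns, each of norm at most $n/(2sk)$. $\square$

**Theorem 1.** *For every $K_0\in\mathcal M_\eta$, the deterministic estimate $\hat K=2k^{-2}\sum_tB_t-ee^\top$ uses $\mathcal O(k^2s^4)$ readings and satisfies $\|\hat K-K_0\|\le n(2\eta+4/k)$.*

*Proof.* Let $Z_t$ be the part of $U_t$ on which $A\ge t$. Apply (5) to $X_t=B_t+Z_t$ and use $\|Z_t\|\le n/k$. $\square$

### 4.2 Multilevel Randomized Method

The error in Theorem 1 is an average over thresholds, and we estimate it by sampling. For $t\in\mathcal T$, set $U_t^{(0)}=U_t$. For $\ell=1,\dots,s$, let $\Delta_t^{(\ell)}$ and $U_t^{(\ell)}$ be the parts $G^+$ and $G^0$ returned by

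$$\mathrm{Split}\big(U_t^{(\ell-1)},\,t,\,n/(k2^\ell)\big).$$

Given $K_0$ and the rankings, these patterns depend only on $t$ and $\ell$. The method in Table 2 computes them for a few random thresholds.

| **Multilevel Recovery Method (MRM)** |
|---|
| 1. Compute $B_t$ and $U_t$ for all $t\in\mathcal T$ as in Section 4.1. |
| 2. For $\ell=1,\dots,s$, draw $J_\ell=k2^{-\ell}$ thresholds from $\mathcal T$, uniformly and independently. |
| 3. Let $D_\ell$ be the average of $\Delta_t^{(\ell)}$ over these $J_\ell$ thresholds. |
| 4. Set $\hat A=k^{-2}\sum_tB_t+(1-k^{-2})\sum_\ell D_\ell$ and return $\hat K=2\hat A-ee^\top$. |

Table 2: Pseudo-code of the multilevel recovery method

We can now state the main result. The method does not need to know $\eta$ or $p$.

**Theorem 2.** *For every $n$, every system of rankings and every $K_0\in\mathcal M_\eta$, MRM makes $\mathcal O(k^2s^4)$ readings and $\mathcal O(n^2k^2s^4)$ arithmetic operations. Its output satisfies*

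$$\mathbb E\|\hat K-K_0\|_p\le n\big(2\eta+20\,s\,k^{-3/2+1/p}\big),\qquad 2\le p\le\infty. \tag{6}$$

*In particular, for $0<\varepsilon\le1/2$, it achieves $\mathbb E\|\hat K-K_0\|\le(2\eta+\varepsilon)n$ with $\tilde{\mathcal O}(\varepsilon^{-4/3})$ readings.*

*Proof.* We have $\|U_t^{(\ell)}\|\le n/(k2^\ell)$ for $0\le\ell\le s$. By (2) and Lemma 4, the $\ell$-th call to Split for one threshold makes at most $64k2^\ell\ln(3k^2)$ readings. Computing $\Delta_t^{(\ell)}$, including the earlier calls, therefore takes $\mathcal O(k2^\ell s)$ readings. So step 3 takes $\mathcal O(k^2s^2)$ readings in all, and Lemma 5 covers step 1. Each round of Split costs $\mathcal O(n^2)$ operations, which gives the operation count.

Assume first that $2\le p\le s$. We begin with the bias. Let $Z_t$ be the part of $U_t^{(s)}$ on which $A\ge t$. By Lemmas 4 and 5, inequality (5) applies to

$$X_t=B_t+\sum_{\ell=1}^s\Delta_t^{(\ell)}+Z_t.$$

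Since $\mathcal T$ has $k^2-1$ elements, $\mathbb E\hat A=k^{-2}\sum_t(X_t-Z_t)$. Also $\|Z_t\|_p\le nk^{-2+2/p}$ by (2). As $p\ge2$, we get

$$\|\mathbb E\hat A-A\|_p\le n\big(\eta+k^{-2}+k^{-2+2/p}\big)\le n\big(\eta+2k^{-3/2+1/p}\big). \tag{7}$$

For the fluctuation we use the inequality of Ball, Carlen and Lieb [3]:

$$\tfrac12\big(\|V+W\|_p^2+\|V-W\|_p^2\big)\le\|V\|_p^2+(p-1)\|W\|_p^2,\qquad p\ge2.$$

By symmetrization and induction, independent random matrices $W_j$ therefore satisfy

$$\mathbb E\Big\|\sum_j(W_j-\mathbb EW_j)\Big\|_p^2\le4p\sum_j\mathbb E\|W_j\|_p^2.$$

The pattern $\Delta_t^{(\ell)}$ is contained in $U_t^{(\ell-1)}$, so (2) gives $\|\Delta_t^{(\ell)}\|_p\le2n(k2^\ell)^{-1+1/p}$. Hence

$$\mathbb E\|\hat A-\mathbb E\hat A\|_p^2\le16pn^2\sum_{\ell=1}^s\frac{(k2^\ell)^{-2+2/p}}{k2^{-\ell}}\le16s^2n^2k^{-3+2/p}. \tag{8}$$

Combining (7) and (8) yields $\mathbb E\|\hat A-A\|_p\le n(\eta+5sk^{-3/2+1/p})$.

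For $p>s$, use $\|\cdot\|_p\le\|\cdot\|_s$ and $k^{1/s}=2$. Since $\hat K-K_0=2(\hat A-A)$, this proves (6) in both cases. The last claim follows by taking the smallest $s\ge2$ with $20sk^{-3/2}\le\varepsilon$. $\square$

The method uses each reading only to answer a yes-or-no question. This bounds the metric entropy of $\mathcal M_\eta$.

**Corollary 1.** *For $0<\varepsilon\le1/2$, the rankings alone determine a set $\mathcal N\subset\mathcal S^n$ with $\ln|\mathcal N|=\tilde{\mathcal O}(\varepsilon^{-4/3})$ such that every $K_0\in\mathcal M_\eta$ is within spectral distance $(2\eta+\varepsilon)n$ of a member of $\mathcal N$.*

*Proof.* Let $\mathcal N$ be the set of possible outputs of MRM. An output is determined by $\mathcal O(k^2s^4)$ binary answers and fewer than $k$ elements of $\mathcal T$. For each $K_0$, some output has error at most the expected error. $\square$

### 4.3 Lower Bounds

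The next theorem shows that the rates in Theorems 1 and 2 are optimal up to logarithmic factors. An algorithm is *non-adaptive* if it chooses all positions before reading any of them.

**Theorem 3.** *Let $q\ge1$, $n\ge4q$, $0\le\eta\le1$ and $2\le p\le\infty$, and let every ranking be the natural order of $\mathbb N_n$. For every randomized algorithm making at most $q$ readings there is $K_0\in\mathcal M_\eta$ with*

$$\mathbb E\|\hat K-K_0\|_p\ge cn\big(\eta+q^{-3/4+1/(2p)}\big).$$

*If the algorithm is deterministic or non-adaptive, there is $K_0\in\mathcal M_0$ with $\mathbb E\|\hat K-K_0\|\ge cn\,q^{-1/2}$.*

*Proof.* Put $r=\lceil2\sqrt q\rceil$, and cut $\mathbb N_n$ into $r$ consecutive blocks of size at least $\nu=\lfloor n/r\rfloor$. For a symmetric 0/1 matrix $\xi$ of order $r$, let

$$(K_0)_{ij}=\frac{2(a+b-2)+\xi_{ab}}{4r}\qquad\text{for $i$ in block $a$ and $j$ in block $b$.}$$

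Then $K_0\in\mathcal M_0$. Keep $\nu$ indices from each block, and compress $\hat K-K_0$ to the span of the $r$ normalized indicator vectors. The result is $\frac{\nu}{4r}(\hat\xi-\xi)$ for a matrix $\hat\xi$ determined by $\hat K$. Hence

$$\|\hat K-K_0\|_p\ge\frac n{8r^2}\|\hat\xi-\xi\|_p. \tag{9}$$

The readings leave at least $r^2/2$ entries of $\xi$ unseen. For uniformly random $\xi$, each unseen entry has expected absolute error at least $1/2$. So $\mathbb E\|\hat\xi-\xi\|_F\ge r/4$. Since $\|\cdot\|_p\ge r^{1/p-1/2}\|\cdot\|_F$ for matrices of order $r$, inequality (9) gives the term $nq^{-3/4+1/(2p)}$.

For a deterministic algorithm, compare $\xi=0$ with the matrix that has ones at all entries left unseen on input $\xi=0$. The two inputs give the same output, and their difference has spectral norm at least $r/2$. By (9), one of them has error at least $cn/r$.

The remaining claims use $\|ze^\top+ez^\top\|\ge\sqrt n\|z\|$. For the term $\eta n$, let $K_0=\frac\eta2(\zeta e^\top+e\zeta^\top)\in\mathcal M_\eta$, with $\zeta$ uniform in $\{0,1\}^n$. The readings involve at most $n/2$ indices. Flipping $\zeta$ at all other indices preserves the readings and moves $K_0$ by at least $\eta n/\sqrt8$ in spectral norm. So the expected error is at least $c\eta n$.

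Finally, let the algorithm be non-adaptive. Cut $\mathbb N_n$ into $4q$ consecutive blocks of size at least $n/(8q)$. Some block is untouched with probability at least $1/2$. Consider $K_0=\frac12(\zeta e^\top+e\zeta^\top)\in\mathcal M_0$, where $\zeta$ is the indicator of all later blocks, with or without this block. The two matrices agree outside the rows and columns of the block, and they differ by at least $cn/\sqrt q$ in spectral norm. $\square$

### 4.4 Related Work and Complexity Discussion

Table 3 summarizes Theorems 1–3 for exact rankings and large $n$.

| Norm of the error | Algorithms | Readings for error $\varepsilon n$ |
|---|---|---|
| spectral | randomized, adaptive | $\tilde\Theta(\varepsilon^{-4/3})$ |
| Schatten, $2\le p<\infty$ | randomized, adaptive | $\tilde\Theta(\varepsilon^{-4p/(3p-2)})$ |
| spectral | deterministic | $\tilde\Theta(\varepsilon^{-2})$ |
| spectral | non-adaptive | $\Omega(\varepsilon^{-2})$ |

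Table 3: Worst-case number of readings

Without rankings, entrywise sampling reaches spectral error $\varepsilon n$ with about $n/\varepsilon^2$ readings [1], and Nyström methods for indefinite matrices read whole columns [8, 18]. We know of no earlier bound that is independent of $n$ for arbitrary rankings. Symmetry is essential for such a bound, since a nonsymmetric matrix with constant rows agrees with every ranking and has $n$ free values.

Hidden symmetric weights seen through the ranking of each vertex were studied by Anshelevich and Sekar [2]. They obtain constant-factor approximations for matching and clustering without reading any weight. Theorem 2 gives the weights of all cuts to additive error $\varepsilon n^2$. Xu et al. [22] combine a single ranking with a few numerical labels for regression. When all rows share one order, $\mathcal M_0$ consists of bivariate isotonic matrices, whose estimation in the Frobenius norm is studied in [7].

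Two ideas in our proof come from earlier work. The first is to search a partial order through a well-placed element, as in Linial and Saks [15]. In order to count stable matchings, Karlin, Oveis Gharan and Weber [13] find elements with many others above and below them in closely related partial orders. See also the tangled grids of Palmer and Pálvölgyi [20]. Lemma 3 is a statement of this kind, with the spectral norm in place of a density. The second idea is multilevel Monte Carlo, due to Heinrich [11] and Giles [9]. That adaptivity and randomization can help in combination is known from the integration of monotone functions [17].

## 5 Application to Classification

We first return to the indefinite SVM.

**Corollary 2.** *Let $K_0\in\mathcal M_0$ and $0<\varepsilon\le1/2$. With $\tilde{\mathcal O}(\varepsilon^{-4/3})$ readings, MRM returns a matrix $\hat K$ that has the following property with probability at least $0.9$. For all labels and all $C,\rho>0$, any solution $\hat\alpha$ of the indefinite SVM for $\hat K$ satisfies $\max_{\mathcal Q}f-f(\hat\alpha)\le\varepsilon n^2C^2$.*

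*Proof.* Apply Lemma 1 and Theorem 2 with $p=s$, together with Markov's inequality. The gap is at most $cs^2k^{-3/2}n^2C^2$. $\square$

Concavity and (1) give $0\le\max_{\mathcal Q}f-f(0)\le nC$, so $nC$ is the natural scale of the objective. For $nC\ge1$ and $\delta\le1/2$, a gap of $\delta nC$ needs $\tilde{\mathcal O}((nC/\delta)^{4/3})$ readings. For $C=n^{-1/2}$ and fixed $\delta$, this is $\tilde{\mathcal O}(n^{2/3})$, far fewer than one per data point. The problem for $\hat K$ can then be solved by the smooth method of [23].

We now count labels as well. For $0<\gamma\le1/2$, call $(K_0,\mathbf y)$ a *$\gamma$-instance* if

- $K_0\in\mathcal M_\eta$ with $\eta\le10^{-9}\gamma^2$,
- $\|K_0\|_1\le n$, and
- $\mathbf y$ has margin $\gamma$ for $|K_0|$.

The trace condition holds in the usual Kreĭn setting, where $K_0=K'-K''$ with $K',K''\succeq0$ and $K'_{ii}+K''_{ii}\le1$. A learner knows $\gamma$ and the rankings of all $n$ points. It *succeeds* if, with probability at least $2/3$, it mislabels at most $n/8$ of them.

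**Theorem 4.**

*(a) A polynomial-time learner succeeds on every $\gamma$-instance using $\mathcal O(\gamma^{-2})$ labels of uniformly random points and $\tilde{\mathcal O}(\gamma^{-8/3})$ readings.*

*(b) A learner with unrestricted running time succeeds on every $\gamma$-instance using $\tilde{\mathcal O}(\gamma^{-8/3})$ labels of uniformly random points and no readings.*

*(c) For every sufficiently small $\gamma$ there is a system of rankings for which any learner that succeeds on all $\gamma$-instances needs at least $c\gamma^{-8/3}(\ln(1/\gamma))^{-5/3}$ labels and readings in total. This holds even if labels are chosen adaptively, $\eta=0$, and $\mathbf y$ has margin $\gamma$ for $(K_0)_+$.*

*Proof of (a) and (b).* Put $\varepsilon=(\gamma/2000)^2$. For (a), run MRM so that (6) gives $\mathbb E\|\hat K-K_0\|\le\varepsilon n/20$, and take its output as the only candidate. For (b), take as candidates the set of Corollary 1 with accuracy $\varepsilon/2$. In both cases, with probability at least $0.95$, some candidate is within $\varepsilon n$ of $K_0$.

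Form the matrix $P$ of Lemma 2 for each candidate, and let $\mathcal P$ consist of those with trace at most $n$. On $m$ random labelled points, minimize the empirical hinge loss $\hat{\mathcal E}$ over the score vectors $P^{1/2}w$ with $P\in\mathcal P$ and $\|w\|\le\sqrt2/\gamma$. In case (a) this is one convex problem.

By Lemma 2, some admissible score vector has average hinge loss at most $10^{-3}$. By Markov's inequality, the empirical minimum is at most $1/50$ with probability at least $0.95$. Now apply the Rademacher margin bound [4], with a union bound over $\mathcal P$. With probability at least $0.95$, every admissible score vector $g$ has error rate at most

$$\hat{\mathcal E}(g)+c\sqrt{\frac{\gamma^{-2}+\ln(40|\mathcal P|)}{m}}.$$

So $m=\mathcal O(\gamma^{-2}+\ln|\mathcal P|)$ suffices. $\square$

Taking $\hat K=K_0$ in this proof shows that $\mathcal O(\gamma^{-2})$ labels suffice when the matrix is known. Part (c) shows that the loss of a factor $\gamma^{-2/3}$ is unavoidable, up to logarithms. Its proof uses a finite Radon transform to hide $k^2$ labels in a perturbation that changes no ranking.

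*Proof of (c).* Let $k=2^s$ be large, and let

$$\mathcal X=\{x=(x_1,x_2)\in\mathbb Z_{2k}^2:\ x_1\text{ odd}\},\qquad u_\theta(x)=x_2+\theta x_1\in\mathbb Z_{2k},\quad 0\le\theta<k.$$

Each level set of $u_\theta$ is a *line* of $k$ points. Call a function $\xi$ on $\mathcal X$ *alternating* if $\xi(x_1,x_2+k)=-\xi(x_1,x_2)$. There are $2^{k^2}$ alternating sign functions. Let $h_\theta(x)$ be the average of $\xi$ over the line $\{z:u_\theta(z)=u_\theta(x)\}$.

*Step 1: inversion.* For alternating $\xi$ we claim that

$$\sum_\theta h_\theta(x)=\frac1k\sum_{z_1\text{ odd}}\sum_\theta\xi\big(z_1,\ x_2+\theta(x_1-z_1)\big)=\xi(x). \tag{10}$$

The term $z_1=x_1$ contributes $\xi(x)$. For any other $z_1$, the difference $x_1-z_1$ is even and nonzero. So $\theta(x_1-z_1)$ runs uniformly over a nontrivial subgroup of $\mathbb Z_{2k}$. Every such subgroup contains $k$, and the inner sum vanishes.

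The maps $\xi\mapsto h_\theta$ are orthogonal projections on the space of alternating functions. By (10) they sum to the identity, so the functions $h_\theta$ are pairwise orthogonal. Define $\mu_\theta\ge0$ by $\mu_\theta^2=k|\mathcal X|^{-1}\sum_xh_\theta(x)^2$. For a sign function $\xi$ we then have $\sum_\theta\mu_\theta^2=k$.

*Step 2: good sign functions.* Put $\beta=3\sqrt{(\ln k)/k}$. Call $\xi$ *good* if $|h_\theta(x)|\le\beta$ and $\mu_\theta\ge1/2$ for all $\theta$ and $x$.

Let $\xi$ be a uniformly random alternating sign function. The signs on a line are independent and there are $2k^2$ lines. By Hoeffding's inequality, the first condition fails with probability at most $4k^{-5/2}$. Next, $\mu_\theta^2$ is the average of $k$ independent nonnegative variables $W$ with $\mathbb EW=1$ and $\mathbb EW^2\le3$. Since $\mathbb E\exp(-W/4)\le\exp(-5/32)$, we get $\Pr(\mu_\theta^2<1/4)\le\exp(-3k/32)$. Hence at least half of all $\xi$ are good when $k$ is large.

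*Step 3: the matrix and its rankings.* Take $N=8k^2$ *items* $(x,a)$ and $N$ *anchors* $(\theta,b,j)$, where $a,b\in\{0,1,2,3\}$ and $j\in\mathbb N_{2k}$. Thus $n=2N$. Put $(\chi_0,\dots,\chi_3)=(1,-1,-1,1)$ and $\tau=1/(48k\beta)$. For $u=\sum_{i=0}^su_i2^i$ with binary digits $u_i$, let $r(u)=\sum_iu_i2^{-i-1}$. The values of $r$ are distinct multiples of $1/(2k)$ in $[0,1)$. For good $\xi$, define

$$M_{(x,a),(\theta,b,j)}=r(u_\theta(x))+\frac{1+a+b}{16k}+\tau\chi_a\chi_bh_\theta(x),\qquad K_0=\frac14\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}. \tag{11}$$

The third term of $M$ has modulus at most $1/(48k)$, and the sum of the last two terms lies in $(0,1/(2k))$.

For a fixed item, the values $u_\theta(x)$ are distinct because $x_1$ is odd. So the item orders the anchors lexicographically by $(r(u_\theta(x)),b)$. For a fixed anchor, $h_\theta(x)$ depends only on $u_\theta(x)$. So the anchor orders the items lexicographically by $(r(u_\theta(x)),a)$. Equal keys give equal entries, and the zero blocks come lowest. Therefore one system of rankings is exact for all good $\xi$.

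*Step 4: the trace norm.* Digit $i$ of $u_\theta(x)$ depends on $\theta$ only modulo $2^{i+1}$. It thus defines an $N\times N$ zero-one matrix of rank at most $2^{i+1}$, whose trace norm is at most $2^{(i+1)/2}N$. The last two terms in (11) together have rank at most $4k$ and entries at most $1/(2k)$. Hence

$$\|M\|_1\le N\sum_{i\ge1}2^{-i/2}+N/\sqrt k\le4N,\qquad \|K_0\|_1=\tfrac12\|M\|_1\le n.$$

*Step 5: the margin.* Define $\phi_\theta(x,a)=\chi_ah_\theta(x)$ on the items and $\psi_\theta(\theta',b,j)=\chi_b\mathbf 1[\theta'=\theta]$ on the anchors. Each family is orthogonal, with $\|\phi_\theta\|^2=8k\mu_\theta^2$ and $\|\psi_\theta\|^2=8k$.

The third term of $M$ equals $\tau\sum_\theta\phi_\theta\psi_\theta^\top$. The first two terms are affine in $a$ and in $b$, while $\sum_a\chi_a=\sum_aa\chi_a=0$. So they annihilate every $\psi_\theta$, and their transposes annihilate every $\phi_\theta$. It follows that the vectors $z_\theta=(\phi_\theta,\mu_\theta\psi_\theta)$ are orthogonal eigenvectors:

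$$K_0z_\theta=2k\tau\mu_\theta\,z_\theta,\qquad\|z_\theta\|^2=16k\mu_\theta^2.$$

By (10), the vector $g=\sum_\theta z_\theta$ equals $\chi_a\xi(x)$ on the items and $\chi_b\mu_\theta$ on the anchors. Let $\mathbf y$ be its sign vector, so that $y_ig_i\ge1/2$. We have $g=(K_0)_+^{1/2}w$ for a vector $w$ with

$$\|w\|^2=\frac8\tau\sum_\theta\mu_\theta\le\frac{8k}\tau=1152\,k^{3/2}\sqrt{\ln k}.$$

Thus $\mathbf y$ has margin $\gamma_k$ for $(K_0)_+$, where $\gamma_k^{-2}=4608\,k^{3/2}\sqrt{\ln k}$.

*Step 6: counting.* Fix the randomness of a learner that uses $q$ labels and readings in total. As $\xi$ varies, each label or entry takes at most $k+1$ values. So the learner has at most $(k+1)^q$ possible outputs.

An output $\hat{\mathbf y}$ with at most $n/8$ errors satisfies

$$\sum_{x,a}\hat y_{(x,a)}\chi_a\xi(x)\ge4k^2.$$

For fixed $\hat{\mathbf y}$ and uniform $\xi$, the left side combines $k^2$ independent signs with coefficients of modulus at most $8$. By Hoeffding's inequality, the event has probability at most $\exp(-k^2/8)$. The success probability on a random good $\xi$ is therefore at most $2(k+1)^q\exp(-k^2/8)$. This forces $q\ge ck^2/\ln k$. Taking the largest power of two $k$ with $\gamma_k\ge\gamma$ completes the proof. $\square$

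## 6 Conclusion

We have shown that the rankings of a bounded symmetric matrix leave only $\tilde{\mathcal O}(\varepsilon^{-4/3})$ bits undetermined at spectral accuracy $\varepsilon n$, whatever the size of the matrix. A polynomial-time method collects these bits from as many entries, and this number of entries is optimal up to logarithms. The estimate is accurate enough for the indefinite SVM. Under a trace norm bound, it also gives the optimal exponent $8/3$ for classifying a ranked pool with margin $\gamma$.

The results concern a given pool of points whose rankings have uniformly small errors. We have not optimized the logarithmic factors or tested the method on data. It remains open whether labels alone can attain the exponent $8/3$ in polynomial time.
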